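# A Second-Moment Proof of the Performance Bounds for Data-Driven Quickest Change Detection in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel CuSum test of Zhang, Sun, Herrera and Zou for hidden Markov models (HMMs) is revisited. Their main result states that its worst-case average detection delay (WADD) is at most linear in the threshold and that its average run length (ARL) to false alarm is at least exponential in it. Both bounds are derived here from a single second-moment estimate, which is proved directly from uniform ergodicity. One application of Jensen's inequality replaces the concentration inequality for HMMs. The resulting bounds are stronger than the original ones, and the ARL exponent becomes the absolute constant $1/\sqrt2$.**

***Index Terms*—CuSum, Hidden Markov Model, Maximum Mean Discrepancy, Jensen's Inequality.**

## I. Introduction

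Quickest change detection asks for a stopping rule that reacts soon after the law of a data stream changes and seldom reacts otherwise. Zhang, Sun, Herrera and Zou [1] studied this problem for HMMs whose kernels are all unknown. Their CuSum test accumulates the maximum mean discrepancy (MMD) between blocks of the monitored stream and blocks of a reference stream. Their main result consists of an upper bound on the WADD [1, Theorem 1] and a lower bound on the ARL [1, Theorem 2].

The analysis in [1] and its long version [2] treats the two bounds with different estimates. For the WADD, the expected MMD error is bounded, blocks are grouped into batches of a tuned length, and Markov's inequality is iterated over the batches. For the ARL, an HMM counterpart of the McDiarmid inequality in [3] is needed. Its tail bound is integrated to control an exponential moment. The CuSum path is then cut into excursions, and a maximal inequality is applied to each.

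Related analyses for dependent data also rely on concentration. In [4], a Hoeffding inequality for Markov chains is combined with a union bound. In [5], this approach is extended to mixing processes, including HMMs, with a fixed reference set and bounds that are asymptotic in the threshold. The recent application [6] takes over the analysis of [1], [2]. Closest in spirit to the present argument is [7], where an exponential moment is bounded directly from the boundedness of the kernel, for i.i.d. samples and an unbiased estimate of the squared MMD.

In this paper, we show that concentration is unnecessary for the result of [1]. The squared MMD lies in $[0,2]$, and $x\mapsto\exp(\sqrt{x/2})$ is *concave* on this interval. Hence the second-moment estimate that controls the delay also controls the exponential moment needed for the ARL. Each theorem then follows from one stopped sum, without batches or excursions.

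The other ingredients are standard. Expanding the squared MMD into covariances follows [8] and [1], and splitting a dependent sum by residue classes goes back to [9]. Controlling the exponential moment of a bounded variable by its second moment is a classical theme [10]. The two stopping arguments are those of Wald and of Shiryaev and Roberts; see [11], and [12] for nonparametric versions. All the steps we need are proved below.

## II. Problem Statement

The monitored HMM has hidden states $X_t$ and observations $X'_t$ in a measurable space $\mathcal X$. Its transition and emission kernels are $(P,P')$ before an unknown time $\tau\geq1$ and $(Q,Q')$ from then on. A reference HMM $(Y_t,Y'_t)$ has kernels $(P,P')$ throughout. The initial states $X_0,Y_0$ are arbitrary. We write $\mathbb P_\tau,\mathbb E_\tau$ for probability and expectation, where $\tau=\infty$ means no change.

Let $\mathcal F_t$ be generated by the states and observations of both HMMs up to time $t$. As in the analysis of [1], each HMM evolves, given $\mathcal F_t$, from its own current state according to its own kernels. This holds in particular when the two are independent. The performance measures of a stopping time $T$ are
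$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{esssup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

**Assumption 1.** *Each $K\in\{P,Q\}$ has a stationary distribution $\pi_K$ and constants $0<R_K<\infty$, $0<\lambda_K<1$ such that, for every state $x$, measurable set $A$ and lag $t$,*
$$|K^t(A|x)-\pi_K(A)|\le R_K\lambda_K^t. \tag{1}$$

### A. Maximum Mean Discrepancy

Let $k$ be a measurable positive definite kernel on $\mathcal X^2$ with $0\le k\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. For a distribution $F$ on $\mathcal X^2$, write $F(f)=\int f\,dF$. The mean embedding $\mu_F=\int k(z,\cdot)F(dz)$ is a $[0,1]$-valued function, and $\langle f,\mu_F\rangle=F(f)$ for $f\in\mathcal H_k$. The MMD is $D(F,G)=\|\mu_F-\mu_G\|$ [13]. Since inner products of embeddings lie in $[0,1]$,
$$0\le D^2(F,G)\le2. \tag{2}$$

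## III. Higher-Order Markov Chain

The test uses the second-order observations $\widetilde X'_i=(X'_i,X'_{i+1})$ and $\widetilde Y'_i=(Y'_i,Y'_{i+1})$. Under the kernels $(K,K')$, the law of such a pair given its first hidden state $x$ is
$$M_K(du,dv|x)=K'(du|x)\int K(dy|x)K'(dv|y).$$
Its stationary law is therefore $\pi'_K=\int\pi_K(dx)M_K(\cdot|x)$. We use the detectability assumption of [1] only through $D(\pi'_P,\pi'_Q)>0$.

## IV. Main Results

Fix a block size $m\ge2$, an offset $0<\sigma'<D(\pi'_P,\pi'_Q)$ and a threshold $c>0$. Number the blocks by $t\ge1$ and put $\mathcal G_t=\mathcal F_{mt}$. Let
$$F_X^t=\frac1{m-1}\sum_{i=1}^{m-1}\delta_{\widetilde X'_{m(t-1)+i}},$$
and define $F_Y^t$ in the same way. The test of [1] is given by
$$S_t=D(F_X^t,F_Y^t)-\sigma',\qquad W_t=\max_{1\le i\le t}\sum_{j=i}^tS_j,$$
$$N=\inf\{t\ge1:W_t>c\},\qquad T(c)=mN. \tag{3}$$
(Blocks are numbered from $0$ in [1, (11)], where we read the alarm time "$mt+t$" as a misprint for the block end $mt+m$.)

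The constants of [1] are
$$a_K=\sqrt{\frac{2-2\lambda_K+4R_K}{(m-1)(1-\lambda_K)}},\qquad a=a_P+a_Q,$$
$$d=D(\pi'_P,\pi'_Q)-\sigma',\qquad h=\sigma'-2a_P.$$

We begin with the delay.

**Theorem 1.** *If $d>a$, then*
$$\mathrm{WADD}(T(c))\le m+\frac{m(c+d)}{d-a}=\frac{mc}{d-a}+2m+\frac{a}{d-a}m. \tag{4}$$
*In particular, the bound of [1, Theorem 1] holds:*
$$\mathrm{WADD}(T(c))\le\frac{2\sqrt{ad}\,mc}{(a-d)^2}+\frac{(a+d)mc}{(a-d)^2}+2m+\frac{a+\sqrt{ad}}{d-a}m. \tag{5}$$

*Proof.* Fix $\tau$ and let $\ell=\lceil\tau/m\rceil$. For $t>\ell$, put
$$U_t=d-D(F_X^t,\pi'_Q)-D(F_Y^t,\pi'_P).$$
Then $U_t\le d$, and $U_t\le S_t$ by the triangle inequality. Proposition 1 below and the Cauchy–Schwarz inequality give $\mathbb E_\tau[U_t\mid\mathcal G_{t-1}]\ge d-a$.

For every $r>\ell$,
$$\sum_{t=\ell+1}^{r}U_t\mathbf 1\{N\ge t\}\le c+d.$$
Indeed, the sum is zero if $N\le\ell$. Otherwise the term with $t=N\wedge r$ is at most $d$, and the earlier terms, if any, total at most $W_{(N\wedge r)-1}\le c$.

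For $t>\ell$ we have $\{N\ge t\}\in\mathcal G_{t-1}$ and $\mathcal F_{\tau-1}\subseteq\mathcal G_{t-1}$. Taking conditional expectations and letting $r\to\infty$ gives
$$\mathbb E_\tau[(N-\ell)^+\mid\mathcal F_{\tau-1}]=\sum_{t>\ell}\mathbb P_\tau(N\ge t\mid\mathcal F_{\tau-1})\le\frac{c+d}{d-a}.$$
Since $(T(c)-\tau)^+\le m+m(N-\ell)^+$, this proves (4). The bound (5) follows termwise from $1/(d-a)\le(a+d)/(d-a)^2$. □

The condition $d>a$ is implicit in [1], whose proof needs it, and it cannot be dropped. Indeed, $R_P$ may be enlarged freely, and the right side of (5) tends to $m$ as $a\to\infty$, whereas $T(c)>mc/\sqrt2$ by (2).

We now prove the second-moment estimate. This is the only place where the HMM structure is used.

**Proposition 1.** *For every $t\ge1$, almost surely,*
$$\begin{aligned}
\mathbb E_\infty[D^2(F_X^t,\pi'_P)\mid\mathcal G_{t-1}]&\le a_P^2,\\
\mathbb E_\tau[D^2(F_X^t,\pi'_Q)\mid\mathcal G_{t-1}]&\le a_Q^2\quad\text{for }\tau\le m(t-1),\\
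\mathbb E_\tau[D^2(F_Y^t,\pi'_P)\mid\mathcal G_{t-1}]&\le a_P^2\quad\text{for }\tau\le\infty.
\end{aligned}$$

*Proof.* In each case one pair of kernels $(K,K')$ generates the whole block. Call its HMM $(X_i,X'_i)$, shift time so that the block occupies times $1,\dots,m$, and write $\mathbb E$ for expectation given the past of the block. Drop the subscript $K$ from $\pi,\pi',M,R,\lambda$, and put $n=m-1$.

Let $f:\mathcal X^2\to[0,1]$ be measurable and let $g(x)=\int f\,dM(\cdot|x)\in[0,1]$. Applying (1) to the sets $\{g>u\}$ and integrating over $u\in[0,1]$ gives, for $0\le s<j$,
$$\big|\mathbb E[f(\widetilde X'_j)\mid\mathcal F_s]-\pi'(f)\big|=\big|K^{j-s}g(X_s)-\pi(g)\big|\le R\lambda^{j-s}. \tag{6}$$
This is a bound on the conditional law of $\widetilde X'_j$, so $f$ may also depend on the observations up to time $s$.

Let $\mu=\mu_{\pi'}$ and $Z_i=k(\widetilde X'_i,\cdot)-\mu$. The MMD to be bounded is $\|\sum_{i=1}^nZ_i\|/n$. Since $k\le1$ and $\mu\ge0$,
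$$\|Z_i\|^2=k(\widetilde X'_i,\widetilde X'_i)-2\mu(\widetilde X'_i)+\pi'(\mu)\le1+\pi'(\mu)-\mu(\widetilde X'_i).$$
Thus $\mathbb E\|Z_i\|^2\le1+R$, by (6) with $s=i-1$. Moreover, $Z_i$ is a difference of two $[0,1]$-valued functions that are known at time $i+1$. So for $j\ge i+2$, (6) with $s=i+1$ gives
$$\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\big[Z_i(\widetilde X'_j)-\pi'(Z_i)\big]\le2R\lambda^{j-i-1}.$$

Adjacent pairs share an observation, so we separate the odd and even indices using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$:
$$\begin{aligned}
\mathbb E\Big\|\sum_{i=1}^nZ_i\Big\|^2&\le2\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\mathbb E\langle Z_i,Z_j\rangle\\
&\le2n\Big(1+R+\frac{4R\lambda}{1-\lambda^2}\Big)\le2n\Big(1+\frac{2R}{1-\lambda}\Big)=n^2a_K^2.
\end{aligned}$$
The last inequality uses $4\lambda\le(1+\lambda)^2$. □

If the chains are instead started at time $1$ from arbitrary laws, only the bound on $\mathbb E\|Z_1\|^2$ in the first block is affected. It then follows from (1) at lag zero.

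The next proposition takes the place of the concentration argument in [1].

**Proposition 2.** *If $h\ge0$, then $\mathbb E_\infty[e^{S_t/\sqrt2}\mid\mathcal G_{t-1}]\le1$ for every $t\ge1$.*

*Proof.* Let $D_t=D(F_X^t,F_Y^t)$. Since $D_t^2\le2D^2(F_X^t,\pi'_P)+2D^2(F_Y^t,\pi'_P)$, Proposition 1 gives
$$\mathbb E_\infty[D_t^2\mid\mathcal G_{t-1}]\le4a_P^2\le\sigma'^2.$$
The function $H(x)=\exp(\sqrt{x/2})$ is increasing. It is concave on $[0,2]$, because $H'(x)=e^u/(4u)$ with $u=\sqrt{x/2}$, and $e^u/u$ decreases on $(0,1]$. By (2) and Jensen's inequality,
$$\mathbb E_\infty[e^{D_t/\sqrt2}\mid\mathcal G_{t-1}]=\mathbb E_\infty[H(D_t^2)\mid\mathcal G_{t-1}]\le H(\sigma'^2)=e^{\sigma'/\sqrt2}.\qquad\square$$

The ARL bound of [1] assumes $h>0$. It is stated in terms of a constant $\Gamma_P>0$ and
$$\Gamma'_P=\frac{\Gamma_P}{(1+\sqrt{2m\Gamma_P})^2},\qquad\phi(q)=\sqrt{\frac{\pi}{\Gamma'_P}}\;q\exp\Big(-qh+\frac{q^2}{4\Gamma'_P}\Big).$$
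We recover it for every value of $\Gamma_P$.

**Theorem 2.** *If $h\ge0$, then*
$$\mathrm{ARL}(T(c))\ge m\exp(c/\sqrt2). \tag{7}$$
*In particular, the bound of [1, Theorem 2] holds: $\mathrm{ARL}(T(c))\ge m\exp(qc)$ for every $q>0$ with $\phi(q)\le\frac12$.*

*Proof.* Define the Shiryaev–Roberts statistic by $V_0=0$ and
$$V_t=(1+V_{t-1})e^{S_t/\sqrt2}=\sum_{i=1}^te^{(S_i+\dots+S_t)/\sqrt2}\ge e^{W_t/\sqrt2}.$$
By Proposition 2, $\mathbb E_\infty[V_t-V_{t-1}\mid\mathcal G_{t-1}]\le1$. Hence, for every $r\geq1$,
$$e^{c/\sqrt2}\,\mathbb P_\infty(N\le r)\le\mathbb E_\infty[V_{N\wedge r}]=\sum_{t=1}^r\mathbb E_\infty\big[(V_t-V_{t-1})\mathbf 1\{N\ge t\}\big]\le\mathbb E_\infty[N].$$
If $\mathbb E_\infty[N]=\infty$, then (7) is trivial. Otherwise $N$ is finite almost surely, and letting $r\to\infty$ proves (7).

It remains to check that $\phi(q)\le\frac12$ forces $q<1/\sqrt2$. From $8/(m-1)<4a_P^2\le\sigma'^2<2$ we get $m>5$ and $h<\sqrt2$. Also $\Gamma'_P<1/(2m)$ by its definition. For $q\ge1/\sqrt2$ we therefore have $mq/2>h$, and
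$$\phi(q)\ge\sqrt{2\pi m}\;q\,e^{q(mq/2-h)}\ge\sqrt{\pi m}>\tfrac12.\qquad\square$$

For a fixed offset, both $d>a$ and $h\ge0$ hold once $m$ is large enough. Given a target $\psi>m$, the threshold $c=\sqrt2\log(\psi/m)$ then yields
$$\mathrm{ARL}(T(c))\ge\psi,\qquad\mathrm{WADD}(T(c))\le m+\frac{m\big(\sqrt2\log(\psi/m)+d\big)}{d-a}=\mathcal O(\log\psi).$$

The proof also bypasses a gap in the earlier argument. In [2, (13)], which treats observed chains and is the model for the omitted HMM proof, a Gaussian tail bound is integrated over negative as well as positive deviations. The resulting upper bound on $\mathbb E_\infty[e^{qS_t}\mid\mathcal G_{t-1}]$ tends to $0$ as $q\downarrow0$, while the expectation tends to $1$. Theorem 2 shows that the conclusion stated in [1] is nevertheless correct.

## V. Conclusion

Both performance bounds of [1] follow, with improved constants, from the conditional second moment of the MMD error in one block. The delay bound is an application of Wald's argument. The false alarm bound follows from Jensen's inequality and the Shiryaev–Roberts recursion. The exponent $1/\sqrt2$ exceeds every exponent admitted in [1], although we do not claim that it is optimal.
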